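# A DIRECT PROOF OF THE DIVIDE-AND-SEARCH BOUNDS FOR A UNIFORMLY HIDDEN TREASURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A treasure lies at one of $m\ge2$ independent uniform points of a square, and a searcher looks for it with the help of $\lceil m/(\ln m)^2\rceil$ evenly spread, randomly oriented half-plane sensors. Borri, Bopardikar, Hespanha and Di Benedetto stated a constant lower bound and a logarithmic upper bound on the expected distance covered by their Divide-and-Search heuristic. We give an elementary, self-contained proof of both bounds, with the stated constants, for every $m\ge 2$. We assume that the index of the treasure is chosen independently of the geometry, and we specify the number of measurements, which the original statement leaves open. For a hider who sees the geometry, a few lines give a logarithmic bound with larger constants.

## 1. INTRODUCTION

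Visiting $m$ random points of a square takes a path of length of order $\sqrt m$. Directional sensors can make the search for one of these points far shorter. In the Divide-and-Search heuristic of [BBHD11], the searcher repeatedly consults the sensor nearest to the centroid of the region that may still hold the treasure. After $K$ measurements, it inspects the remaining candidates along a shortest path.

The main result of that paper, its Theorem 4.2, concerns the distance $D$ covered in a square $\mathcal E$ with $s=\lceil m/(\ln m)^2\rceil$ sensors. It asserts that

$$\tfrac12\sqrt{\operatorname{Area}(\mathcal E)}\le \mathbb E[D]\le U(m)\sqrt{\operatorname{Area}(\mathcal E)},\tag{1.1}$$

where

$$U(m):=\sqrt2\Big(K^*+\frac1{\ln(3/2)}+\ln m\Big),\qquad K^*:=\frac{\ln\big(\sqrt2\ln(3/2)\sqrt m\big)}{\ln(3/2)}.$$

This paper proves (1.1) from first principles.

**Related Work.** The only earlier argument for (1.1) that we know is the original one. It imports three geometric results: a centroid inequality, a bound on the smallest rectangle enclosing a convex polygon, and a routing lemma for rectangles. Half-plane hints that are available at every point are studied in [BDPP20], and a recent variant of the game appears in [SBS+26].

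Our tools have classical roots. The centroid inequality with constant $4/9$ is due to Winternitz in the plane and to Grünbaum [Grü60] in general. Its proof through concavity of a distribution function is also known; see, for example, [FLL+25]. Our routing lemma is a version of Few's strip method [Few55], which Haimovich and Rinnooy Kan [HR85] extended to regions of given area and perimeter. Summing square-root bounds over the initial segments of a path is familiar from the traveling repairman problem [BJJ24].

**Contributions.** We sweep the final polygon directly and count how often the sweep crosses each vertical line. This single count replaces both the enclosing rectangle and the imported routing lemma, and no geometric result is used without proof. Together with the area estimate, it yields a logarithmic bound in a few lines, for every hider (Remark 4.4).

The exact constants in (1.1) need more than the original argument provides, for three reasons.

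1. Summing the recursion in [BBHD11, Lemma 4.1] gives the error term $3/\sqrt{2s}$ rather than $1/\sqrt{2s}$.
2. The additive constant $9/\sqrt2+2$ in [BBHD11, (4.2)] is missing from $U(m)$.
3. The lower bound is justified by placing the treasure far away. A uniform treasure, however, is at mean distance less than $\frac12\sqrt{\operatorname{Area}(\mathcal E)}$ from the starting point.

We recover the upper constant from two observations: the centroids form a martingale, and the treasure has a uniform rank on the final path. A short numerical comparison then covers every $m\ge2$. The lower bound is proved in the same model.

The statement in [BBHD11] does not fix $K$, and its proof substitutes the real number $K^*$. We prove both inequalities for an integer $K\le\lceil K^*\rceil$ defined in (4.3). For $m>1300$, we also prove the upper bound for $K=\lceil K^*\rceil$ itself.

**Organization.** Section 2 describes the model and Section 3 proves two geometric lemmas. Section 4 analyzes the heuristic.

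## 2. PROBLEM FORMULATION

By scaling, we take $\mathcal E=[-\frac12,\frac12]^2$. The searcher starts at the origin. The candidates $p_1,\dots,p_m$ are independent and uniform in $\mathcal E$, and the treasure is at $p:=p_\Theta$. Except in Remark 4.4, the index $\Theta$ is independent of the candidates and the sensors. Thus $p$ is uniform, and the other $m-1$ candidates are independent of it, as the original upper-bound argument also requires.

Each of the $s$ sensors has a fixed position and a line through that position. The unit normals of these lines are uniform, independent of one another, and independent of the candidates. When visited, a sensor reports on which side of its line $p$ lies.

Let $r$ be the largest distance from a point of $\mathcal E$ to its nearest sensor. In [BBHD11] the sensors follow the rectangular heuristic of [SD96], which enters only through the bound $2r^2\le1/s$. We use the weaker condition

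$$2r^2\le\frac1s+\frac2{s^2}.\tag{2.1}$$

*Remark* 2.1 (Rectangular placement). Condition (2.1) can be met for every $s$. Write $s$ as a sum of integers $k\in\{\lfloor\sqrt s\rfloor,\lfloor\sqrt s\rfloor+1\}$. For each summand, cut a row of height $k/s$ into $k$ equal rectangles and put sensors at their centers. Since $|k^2-s|\le2k$, each squared diagonal is $2/s+(k^2-s)^2/(ks)^2\le2/s+4/s^2$.

## 3. PRELIMINARIES

In this section, $\mathcal Q\subset\mathcal E$ is a convex polygon of area $A>0$. Note that a strip of width $w$ meets $\mathcal E$ in area at most $\sqrt2\,w$.

**Lemma 3.1** (Cuts near the centroid). *A line within distance $r$ of the centroid of $\mathcal Q$ leaves area at most $\frac59A+\sqrt2\,r$ of $\mathcal Q$ on each side.*

*Proof of Lemma 3.1.* Let $Y$ be the coordinate, normal to the line, of a uniform point of $\mathcal Q$. Its density $f$ is piecewise linear and concave on its support. Let $F$ be its distribution function.

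Wherever $f'>0$, the graph of $f$ lies under its tangent, so $F\le f^2/(2f')$. Hence $2Ff'\le f^2$ on every linear piece, which means that $\sqrt F$ is concave on the support. As $F(Y)$ is uniform on $[0,1]$, Jensen's inequality gives

$$\sqrt{F(\mathbb E[Y])}\ge\mathbb E\big[\sqrt{F(Y)}\big]=\tfrac23 .$$

The same holds for $-Y$. So the parallel line through the centroid leaves at most $\frac59A$ on each side. The strip between the two lines adds at most $\sqrt2\,r$. $\square$

**Lemma 3.2** (Sweeping a convex polygon). *Let $a$ be a lowest point and $b$ a highest point of $\mathcal Q$. For every $h>0$, the shortest path from $a$ to $b$ through $N$ given points of $\mathcal Q$ has length at most*

$$\frac Ah+\frac{Nh}2+3 .$$

*In particular, its length is at most $\sqrt{2AN}+3$.*

*Proof of Lemma 3.2.* Cut the plane into horizontal rows of height $h$, directed alternately rightwards and leftwards. Shift this pattern vertically by a uniform amount in $[0,2h)$. Go from $a$ to $b$ through the given points, taking the rows from bottom to top and each row in its own direction. We bound the expected vertical and horizontal motion.

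Replace the height of each given point by the mid-height of its row, truncated to the range of heights of $\mathcal Q$. The heights along the path are then nondecreasing, with total variation at most $1$. Each height has moved by at most $h/4$ on average, and it affects two legs. So the expected vertical motion is at most $1+Nh/2$.

Next, take a vertical line that avoids the vertices of the path and meets $\mathcal Q$ in a chord of length $\ell$. The chord meets $k$ rows, where $\mathbb E[k]=\ell/h+1$. By convexity, the part of $\mathcal Q$ below these rows lies on the same side of the line as $a$, and the part above them on the same side as $b$.

Since the directions alternate, the $k$ rows account for at most $k$ crossings of the line. One more may occur if $a$ is not on the starting side of the first of these rows, and one more if $b$ is not on the finishing side of the last. Each of these two events has probability $\frac12$, because a shift by $h$ reverses all directions. The expected number of crossings is therefore at most $\ell/h+2$. Integrating over the vertical lines bounds the expected horizontal motion by $A/h+2$.

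Adding the two bounds proves the first claim, and minimizing over $h$ proves the second. $\square$

## 4. THE DIVIDE-AND-SEARCH HEURISTIC

We recall the heuristic, writing $c_t$ for the centroid and $A_t$ for the area of the region $\mathcal E_t$. Ties are broken by a fixed rule that uses positions only.

---

**Algorithm 1: Divide-and-Search** ([BBHD11, Algorithm 3])

Set $\mathcal E_0:=\mathcal E$ and $x_0:=0$.

**For** $t=1,\dots,K$:

- Travel to the sensor position $x_t$ nearest to $c_{t-1}$.
- Let $\mathcal E_t$ be the part of $\mathcal E_{t-1}$ in the reported half-plane.

From $x_K$, follow a shortest path through the candidates in $\mathcal E_K$, stopping at the treasure.

---

Let $\mathcal F_t$ be the $\sigma$-field generated by all the normals and the first $t$ measurements. Up to its boundary, $\mathcal E_t$ is exactly the set of treasure positions that produce these measurements. Hence, *given $\mathcal F_t$, the treasure is uniform in $\mathcal E_t$*, while the other candidates remain independent and uniform in $\mathcal E$.

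**Lemma 4.1** (Area of the remaining region). *For every outcome,*

$$A_K\le\alpha_K:=\Big(\frac59\Big)^K+\frac94\sqrt2\,r .$$

*Moreover, $\mathbb E[A_t]\ge\frac12\mathbb E[A_{t-1}]$ for $t\ge1$, and $\mathbb E[A_1]\le\frac12+2r^2$.*

*Proof of Lemma 4.1.* The first claim follows by iterating Lemma 3.1. If the $t$-th line splits $\mathcal E_{t-1}$ in proportions $\frac12\pm e$, then

$$\mathbb E[A_t\mid\mathcal F_{t-1}]=\big(\tfrac12+2e^2\big)A_{t-1},$$

which gives the second claim. Every line through the origin bisects $\mathcal E$. So for $t=1$ we have $|e|\le\sqrt2\,|n\cdot x_1|$, where $n$ is the normal at $x_1$. Therefore $\mathbb E[e^2]\le\|x_1\|^2\le r^2$. $\square$

**Lemma 4.2** (Expected distance). *Let $\beta:=2\sqrt2/3$. For every $K\ge0$,*

$$\mathbb E[D]\le Kr+\sqrt{K^2r^2+K/6}+\beta\sqrt m\,\mathbb E[A_K]+3+2\beta.\tag{4.1}$$

*Proof of Lemma 4.2.* Let $N$ be the number of candidates other than $p$ in $\mathcal E_K$, and let $J$ of them precede $p$ on the final path. An initial segment of a shortest path is itself shortest among paths with the same endpoints and intermediate points. We may thus apply Lemma 3.2 to these $J$ points in $\mathcal Q=\mathcal E_K$. With the triangle inequality, this gives

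$$D\le\sum_{t=1}^K\big(\|c_{t-1}-x_t\|+\|x_t-c_t\|\big)+\|c_K-a\|+\sqrt{2A_KJ}+3+\|b-p\|.\tag{4.2}$$

*The sum.* The centroids $c_t=\mathbb E[p\mid\mathcal F_t]$ form a martingale with $c_0=0$. Hence $\sum_t\mathbb E\|c_t-c_{t-1}\|^2\le\mathbb E\|p\|^2=\frac16$. The vector $x_t-c_{t-1}$ is $\mathcal F_{t-1}$-measurable and has length at most $r$, so

$$\mathbb E\|x_t-c_t\|^2\le r^2+\mathbb E\|c_t-c_{t-1}\|^2 .$$

By the Cauchy–Schwarz inequality, the sum in (4.2) has mean at most $Kr+\sqrt{K(Kr^2+1/6)}$.

*The two end legs.* Let $z\in\{a,b\}$. Shrinking $\mathcal E_K$ towards $z$ by a factor $\lambda\in[0,1]$ shows that $\mathbb P(\|p-z\|\le\sqrt2\lambda\mid\mathcal F_K)\ge\lambda^2$. Therefore

$$\|c_K-z\|\le\mathbb E\big[\|p-z\|\mid\mathcal F_K\big]\le\sqrt2\int_0^1(1-\lambda^2)\,d\lambda=\beta .$$

*The sweep.* Given $\mathcal F_K$ and $N$, the $N+1$ candidates in $\mathcal E_K$ are exchangeable, so $J$ is uniform on $\{0,\dots,N\}$. The trapezoid rule gives

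$$\sum_{j=0}^N\sqrt j\le\tfrac23N^{3/2}+\tfrac12\sqrt N\le\tfrac23(N+1)\sqrt N .$$

As $\mathbb E[N\mid\mathcal F_K]=(m-1)A_K$, we get $\mathbb E[\sqrt J\mid\mathcal F_K]\le\frac23\sqrt{mA_K}$. Taking expectations in (4.2) proves (4.1). $\square$

We now fix the number of measurements. It depends only on $m$ and the sensor positions:

$$K_m:=\begin{cases}0,& m\le200,\\ 1,&200<m\le1300,\\ \min\{K:\sqrt m\,\mathbb E[A_K]\le2.41\ln m\},& m>1300.\end{cases}\tag{4.3}$$

**Theorem 4.3** (Performance of Algorithm 1). *In the model of Section 2, suppose that:*

1. *$m\ge2$ and $s=\lceil m/(\ln m)^2\rceil$;*
2. *the sensor positions satisfy (2.1).*

*Then $K_m\le\lceil K^*\rceil$, and Algorithm 1 with $K=K_m$ satisfies both inequalities in (1.1). For $m>1300$, the upper bound holds for every $K$ with $K_m\le K\le\lceil K^*\rceil$.*

*Proof of Theorem 4.3.* Write $L:=\ln m$. Evaluating the constants and using (2.1), we have

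$$U(m)\ge3.158L+1.548,\qquad K^*+1\le1.234L-0.37,\qquad 2r^2\le\frac{L^2}m\Big(1+\frac{2L^2}m\Big).$$

The resulting bounds on $r$, $r^2\sqrt m$ and $(K^*+1)r$ decrease for $m\ge200$, as does $\sqrt m\,(5/9)^{K^*}$. We may therefore evaluate them at the left end of each range below.

*Upper bound for $m>1300$.* Here $L>7.17$ and $\sqrt2\,r\le1.039L/\sqrt m$. By Lemma 4.1,

$$\sqrt m\,A_{\lceil K^*\rceil}\le0.45+2.34L\le2.41L,$$

so $K_m\le\lceil K^*\rceil$. Let $K_m\le K\le\lceil K^*\rceil$. The regions are nested, so $\sqrt m\,\mathbb E[A_K]\le2.41L$. Also $Kr\le1.24$, and

$$\sqrt{K^2r^2+K/6}\le\sqrt{1.48+0.206L}\le0.24L .$$

Now (4.1) gives $\mathbb E[D]\le2.513L+6.13\le U(m)$.

*Upper bound for $m\le1300$.* The table lists bounds on $\mathbb E[D]$. The first row counts $(m+1)/2$ legs on average, each of length at most $\sqrt2$. The other rows come from (4.1). For $K=1$ we use $\mathbb E[A_1]\le\frac12+2r^2$, where the pair $(r,\,2r^2\sqrt m)$ is at most $(0.3,\,2.55)$ for $m\ge200$ and at most $(0.162,\,1.66)$ for $m\ge1000$.

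| Range of $m$ | $K$ | Bound on $\mathbb E[D]$ | Bound at the endpoints, rounded up | $U$ at the endpoints, rounded down |
|---|---|---|---|---|
| $[2,9]$ | 0 | $(m+1)/\sqrt2$ | 2.13, 7.08 | 3.73, 8.48 |
| $[9,200]$ | 0 | $0.943\sqrt m+4.89$ | 7.72, 18.23 | 8.48, 18.28 |
| $[200,1000]$ | 1 | $0.472\sqrt m+8.1$ | 14.78, 23.03 | 18.28, 23.36 |
| $[1000,1300]$ | 1 | $0.472\sqrt m+7.1$ | 22.03, 24.12 | 23.36, 24.19 |

Each bound is convex in $L$ and $U$ is affine in $L$, so comparing the endpoints suffices.

*Lower bound for $m\le200$.* Since $K=0$, the route does not depend on $\Theta$. Let $D_i$ be the distance at which it reaches $p_i$. One of $p_1,p_2$ is reached first, so

$$D_1+D_2\ge2\min\{\|p_1\|,\|p_2\|\}+\|p_1-p_2\| .$$

By symmetry $\mathbb E[D]=\mathbb E[D_1]=\mathbb E[D_2]$. Hence

$$\mathbb E[D]\ge\mathbb E\min\{\|p_1\|_\infty,\|p_2\|_\infty\}+\frac{\mathbb E\|p_1-p_2\|_1}{2\sqrt2}=\frac4{15}+\frac{\sqrt2}6>\frac12 .$$

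*Lower bound for $m>200$.* Take $K=K_m$. By (4.3) we have $\sqrt m\,\mathbb E[A_{K-1}]>14$, so Lemma 4.1 gives $\sqrt m\,\mathbb E[A_K]>7$.

Put $\delta:=1/(4\sqrt m)$, and keep $N$ and $J$ from the proof of Lemma 4.2. Let $C$ count those of the $N$ candidates that have another candidate within distance $\delta$. Then $D\ge\delta(J-C)$. We apply a union bound, treating closeness to $p$ separately. Since $m\pi\delta^2<\frac15$, it gives $\mathbb E[C]\le\frac15(\mathbb E[N]+1)$. Finally, $\mathbb E[J]=\frac12\mathbb E[N]$ and $\mathbb E[N]\ge m\,\mathbb E[A_K]-1$. Therefore

$$\mathbb E[D]\ge\delta\big(0.3\,m\,\mathbb E[A_K]-0.5\big)\ge0.525-\frac1{8\sqrt m}>\frac12 .\qquad\square$$

*Remark* 4.4 (An informed hider). If the exact constants are not required, Lemma 4.2 and the table can be skipped, and $\Theta$ may depend on all candidates and normals.

Fix the normals. The possible final regions partition $\mathcal E$, do not depend on the candidates, and have area at most $\alpha_K$. The numbers $N_j$ of candidates in them are binomial, so

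$$\mathbb E\big[\max_jN_j\big]\le m\alpha_K+\Big(\sum_j\operatorname{Var}N_j\Big)^{1/2}\le m\alpha_K+\sqrt m .$$

Visiting the sensors and then the lowest point of $\mathcal E_K$ costs at most $\sqrt2K+1/\sqrt2$. Lemma 3.2 with $h=\sqrt{2/m}$ now gives

$$\mathbb E[D]\le\sqrt2(K+1)+3+\sqrt{2m}\,\alpha_K .$$

Under hypotheses 1 and 2 of Theorem 4.3, this is $O(\ln m)$ for $K=\lceil K^*\rceil$. When $2r^2\le1/s$, it is term by term at most the bound [BBHD11, (4.2)] with the missing factor $3$ restored.

For $m\ge200$, such a hider can also force the lower bound for every $K$, by choosing the candidate farthest from the origin. Indeed, the four corner squares of side $0.1$ give $\mathbb E[D]\ge0.4\sqrt2\,(1-0.96^m)>\frac12$.

## 5. CONCLUSIONS AND FUTURE DIRECTIONS

The logarithmic cost of Divide-and-Search follows from a centroid cut and a crossing count. For a uniformly hidden treasure and $K=K_m$, the same tools, with a martingale and a rank argument, give the bounds of [BBHD11] with their stated constants for all $m\ge2$.

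We have not shown that the constant $U(m)$ is valid against an informed hider. Nor have we shown that both bounds hold for a uniform treasure with $K=\lceil K^*\rceil$ for every $m$. The upper bound uses the randomness of only the first normal, and using the others may lower its order of growth.
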